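# Redundancy of Re-normalized Maximum Likelihood Coding with Its Applications to the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai and Yamanishi cluster $m$-dimensional data using the re-normalized maximum likelihood (RNML) code-length of a Gaussian mixture model (GMM). We ask what this criterion achieves when it is minimized over all labelings and all numbers of clusters. We consider $n$ independent observations from a bounded, almost everywhere continuous density with an exponential moment, where $m\ge2$. The lower cut-offs of the code are taken polynomially small in $n$, which re-normalization permits at a cost of $O(\log\log n)$ per cluster.

We first prove that the worst-case redundancy per observation, in the limit $n\to\infty$, is asymptotic to $\sqrt{(\log m)/(2m)}$ as $m\to\infty$. We then prove that, for $m\ge4$, the criterion selects a number of clusters of order $n/\log n$ for every sufficiently well separated GMM with at least two components. Both effects come from thin clusters of about $\log n$ nearly coplanar points.

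## 1 Introduction

### 1.1 Motivation and Previous Works

Suppose that a sequence $x^n=(x_1,\dots,x_n)$ in $\mathbb R^m$ is encoded together with cluster labels $z^n$, with one Gaussian distribution per cluster. The normalization term of the normalized maximum likelihood code is infinite unless the means and covariances are restricted. Hirai and Yamanishi [1, 2, 3] addressed this with Rissanen's re-normalization [4]. The cut-offs enter their RNML code-length only through iterated logarithms, so they can be relaxed enormously at little cost.

In return, each cluster is charged $-\frac m2\log|\hat\Sigma|$, where $\hat\Sigma$ is its sample covariance matrix. Once the cut-offs are relaxed, this charge has to keep out the nearly singular clusters that are known to produce spurious likelihood maxima [5]. Does it? More precisely, how short is the shortest RNML description of a sample, and how many clusters does it use?

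Likelihood maximization over hard labels is biased even for a fixed number of clusters [6]. Its population objective is the cross-entropy clustering cost of Tabor and Spurek [7], which Noble and Rajkowski [8] also derived from a Bayesian model. Baudry [9] proved consistency of a related criterion for its own population target, on compact parameter sets. Dumont [10] allowed any number of clusters. For a compact family of densities bounded above and below, he showed that the optimal number is finite and is estimated consistently. Rajkowski [11] studied the most probable partition in a Dirichlet process mixture with a fixed within-cluster covariance. Its size stays bounded for compactly supported data and can diverge for exponential data.

These asymptotic results do not cover covariances that degenerate as $n$ grows. We show that such covariances change the RNML code-length at order $n$, so that the population objective need not describe its minimum.

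### 1.2 Significance of This Paper

All results concern the exact minimizer, for the densities and cut-offs specified in Section 2.1.

1\) *The worst-case redundancy of RNML, with its sharp constant in high dimension.* We bound the limiting redundancy per observation from both sides. Both bounds are $(1+o(1))\sqrt{(\log m)/(2m)}$ as $m\to\infty$ (Theorem 7). By comparison, the population objective for the uniform density on a cube has optimal value $\frac12\log m+O(1)$.

2\) *The order of the selected number of clusters.* This number is $O(n/\log n)$ with high probability. It has exactly this order for uniform data on a cube when $m\ge2$ (Theorem 11). It also has this order for correctly specified, sufficiently separated GMMs with at least two components when $m\ge4$, whatever their weights and covariances (Theorem 12).

3\) *A method for finding many thin clusters at once.* A cluster of thickness about $1/n$ is charged about $m\log n$. At this resolution there are about $n^{m-1}$ hyperplanes through a given point, so chance alignments can repay $(m-1)\log n$. We show by a coupling that order $n/\log n$ clusters can collect this repayment simultaneously (Section 3).

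## 2 RNML Code-Length for GMM

### 2.1 Code-Length and Redundancy

Fix $m\ge2$. Let $\mathcal F_m$ be the set of bounded, almost everywhere continuous densities $f$ on $\mathbb R^m$ with $\int e^{c|x|}f<\infty$ for some $c>0$. The data are i.i.d. with density $f\in\mathcal F_m$ and law $P$. Logarithms are natural, $\log_+=\max(\log,0)$, and "whp" means with probability tending to one as $n\to\infty$. Constants $c,C$ do not depend on $n$.

A *weighted Gaussian* is a function $g=w\,\mathcal N(\mu,\Sigma)$, where $\mathcal N$ denotes the Gaussian density. Its *weight* is $w>0$ and its *volume* is $|\Sigma|^{1/2}$. We write $\phi$ for the standard Gaussian density.

For a labeling $z^n$ with $K$ nonempty clusters, let $h_k,\hat\mu_k,\hat\Sigma_k$ be the size and the maximum likelihood estimates of cluster $k$. Put $\hat v_k=|\hat\Sigma_k|^{1/2}$ and $\hat g_k=(h_k/n)\mathcal N(\hat\mu_k,\hat\Sigma_k)$.

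**Definition 1** ([1, Theorem 2]). A labeling is *admissible* if, for every $k$, $R_1\le|\hat\mu_k|^2\le R_2$ and the eigenvalues of $\hat\Sigma_k$ lie in $[\lambda_1,\lambda_2]$. Its RNML code-length is
$$\ell(x^n,z^n)=-\sum_i\log\hat g_{z_i}(x_i)+m\sum_k\log\frac{|\hat\mu_k|}{\hat v_k}+\log\mathcal C_1(K,n)+\log\mathcal C_2(K,n)+K\log I .$$
Here $I=\log(R_2/R_1)\{\log(\lambda_2/\lambda_1)\}^m/\Gamma(m/2)$,
$$\mathcal C_2(K,n)=\sum_{h_1+\dots+h_K=n}\frac{n!}{h_1!\cdots h_K!}\prod_k\Big(\frac{h_k}n\Big)^{h_k}J(h_k),\qquad J(h)=\frac{(h/2e)^{mh/2}}{\Gamma_m(\frac{h-1}2)},$$
and $\mathcal C_1$ is the same sum without the factors $J$.

The exponent in $J$ is printed as $mh$ in [1], but the single-Gaussian formula there and in [3] gives $mh/2$. We set $J(h)=0$ for $1\le h\le m$, and $J(0)$ may be either $0$ or $1$.

Throughout the paper the cut-offs are
$$R_1=\lambda_1=n^{-\alpha},\qquad R_2=\lambda_2=(\log n)^3,\qquad\text{with a fixed }\alpha\ge2m+6. \tag{1}$$
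The proof of Lemma 4 shows that whp the eigenvalue constraints then exclude no cluster of more than $m$ points. We use only $|\log I|=O(\log\log n)$. The results therefore also hold if $I$ is treated as a constant, or is corrected for the eigenvalue Jacobian discussed in [3].

**Definition 2.** The *redundancy* of a labeling is
$$r(z^n)=\frac1n\Big\{\ell(x^n,z^n)+\sum_i\log f(x_i)\Big\}.$$
Let $r_n$ be its minimum over all admissible labelings, and let $\hat K_n$ be the number of clusters of any minimizer. The *worst-case redundancy* $\rho_m$ is the least $c$ such that $r_n\le c+o_P(1)$ for every $f\in\mathcal F_m$.

### 2.2 Normalization Terms

The second part of the next lemma combines Barron's no-hypercompression inequality (see [12]) with the $K!$ symmetry of labels, familiar from minimum message length inference [13].

**Lemma 3.** *For $K\le n/(m+1)$ we have $|\log\mathcal C_1|+|\log\mathcal C_2|\le CK\log(en/K)$. Moreover, whp every admissible labeling satisfies*
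$$n\,r(z^n)\ge\log K!-CK\log\log n-2\log n. \tag{2}$$

*Proof.* Stirling's formula gives $J(h)\asymp h^{m(m+3)/4}$ for $h>m$. Each sum has at most $(2en/K)^K$ terms, each multinomial probability is at most one, and $\prod_k(1+h_k)\le(1+n/K)^K$. This gives the upper bounds. For the lower bounds, $\mathcal C_1\ge1$, and a term of $\mathcal C_2$ with all $h_k>m$ is at least $\prod_k(c/\sqrt{h_k})\ge(c\sqrt{K/n})^K$.

Consider the measure on samples of size $h>m$ whose density is the maximized Gaussian likelihood. Its image under $(\hat\mu,\hat\Sigma)$ is $\pi^{-m/2}J(h)|\Sigma|^{-m/2-1}d\mu\,d\Sigma$ [3, Eq. (17)]. Multiplication by $(\hat v/|\hat\mu|)^m$ turns this into $\pi^{-m/2}J(h)|\mu|^{-m}|\Sigma|^{-1}d\mu\,d\Sigma$. The integral over admissible $\mu$ is $O(\log n)$. Over matrices with eigenvalues in $[\lambda_1/2,2\lambda_2]$, passing to eigenvalues gives
$$\int|\Sigma|^{-1}d\Sigma\le C\lambda_2^{m(m-1)/2}\{\log(4\lambda_2/\lambda_1)\}^m\le(\log n)^C. \tag{3}$$

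Hence $\int\sum_{z^n}e^{-\ell}\,dx^n\le(\log n)^{CK}$, where the sum runs over admissible labelings with $K$ clusters. By Markov's inequality, whp $\sum_{z^n}e^{-nr(z^n)}\le n^2(\log n)^{CK}$ for all $K\le n$. Every partition occurs $K!$ times in this sum, which proves (2). ∎

Put $\Gamma_k=\sum_{i:z_i=k}\log(\hat g_k/f)(x_i)$. By the first part of the lemma, uniformly over labelings with $K=O(n/\log n)$,
$$n\,r(z^n)=\sum_k\Big\{m\log\frac{|\hat\mu_k|}{\hat v_k}-\Gamma_k\Big\}+o(n). \tag{4}$$

### 2.3 Labelings Induced by Weighted Gaussians

A *family* $\mathcal G$ is a nonempty finite set of weighted Gaussians. We write $G$ for their pointwise maximum and $W$ for their total weight, and define
$$\Lambda(\mathcal G)=\int f\log\frac fG+W-1,\qquad\Delta(f)=\inf_{\mathcal G}\Lambda(\mathcal G).$$
The term $W-1$ replaces the constraint that the weights sum to one. Thus $\Delta(f)$ is the optimal population cost of [7] minus the entropy of $f$. Let $\Lambda_n$ be defined like $\Lambda$, with the sample mean of $\log(f/G)$ in place of the integral.

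**Lemma 4.** *Fix a family $\mathcal G_0$. Form $\mathcal G$ by adding $M=O(n/\log n)$ uniformly bounded weighted Gaussians, each of volume at least $1/n$. These may depend on the data. Then*
$$r_n\le\Lambda_n(\mathcal G)+\frac{mM\log n}n+o_P(1).$$

*Proof.* The following hold whp, by union bounds and the law of large numbers:

- $\max_i|x_i|\le C\log n$ and $\sum_i|x_i|^4\le Cn$.
- The points $0,x_1,\dots,x_n$ are pairwise at least $n^{-2}$ apart.
- Each $x_i$ is at least $n^{-m-2}$ from the hyperplane through any $m$ other observations.

The reciprocal of the inradius of a simplex is the sum of the reciprocals of its altitudes. So any set of more than $m$ observations has variance at least $cn^{-2m-5}$ in every direction. The only constraint that such a set can violate is $|\hat\mu|^2\ge R_1$; call it *bad* if it does. The sum of a bad set has norm below $n^{-4}$. Hence two sets that differ by adding or exchanging one point cannot both be bad.

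Put $x_1,\dots,x_{2m}$ in a reserve cluster, and assign each other point to a member of $\mathcal G$ that attains $G$ there. Move to the reserve all clusters with fewer than $2m+2$ points, and one point from each remaining bad cluster. If the reserve is now bad, give it one point from another cluster, chosen so that this cluster does not become bad. The resulting labeling is admissible, and all $h_k\ge2m$.

Attach the weighted Gaussian $\phi/\log n$ to the reserve. The reserve has $O(n/\log n)$ points, so its sum of $|x_i|^2$ is $o(n)$ by the Cauchy–Schwarz inequality. Since $G$ is bounded, coding these points with $\phi/\log n$ in place of $G$ costs at most $o(n)$.

It remains to replace each attached Gaussian $w_k\mathcal N(\mu_k,\Sigma_k)$ by $\hat g_k$. For the weights, $\log y\le y-1$ gives
$$\sum_kh_k\log w_k\le\sum_kh_k\log(h_k/n)+n\Big(\sum_kw_k-1\Big).$$
Let $u_1,\dots,u_m$ be the eigenvalues of $\Sigma_k^{-1}\hat\Sigma_k$. Refitting the mean and covariance raises the log-likelihood by at least $m\sum_j(u_j-1-\log u_j)$, because $h_k\ge2m$. It raises the charge $m\log(1/\text{volume})$ by $-\frac m2\sum_j\log u_j$. The net loss is at most $m^2$ per cluster.

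Before refitting, the charge is at most $m\log n$ for an added Gaussian and $O(1)$ for the others. Finally $\log|\hat\mu_k|\le C\log\log n$, and (4) completes the proof. ∎

## 3 Thin Clusters in a Random Sample

In this section we show that a uniform sample can be turned into a sample with many planted thin clusters by changing only $o(n)$ points. We combine a truncated second-moment form of soft covering [14] with Marton's sequential coupling [15]. The related problem of detecting one thin structure in uniform noise is studied in [16].

### 3.1 Planting One Cluster

A *profile* is a bounded, compactly supported measurable function $\psi\ge0$ on $\mathbb R^m$ with $|\psi|:=\int\psi>0$. Define
$$\mathcal E(\psi)=\frac1{|\psi|}\int\{(1+\psi)\log(1+\psi)-\psi\}.$$
Fix $\tau>0$ with
$$\tau\,\mathcal E(\psi)<m-1, \tag{5}$$
and put $h=\tau\log n$ and $b=1/\log n$.

For $cn\le N\le n$, an *$N$-frame* is a random affine map
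$$F(y)=x_F+U\,\mathrm{diag}(b,\dots,b,v/b^{m-1})\,y,\qquad v=\frac h{N|\psi|},$$
where $x_F$ is uniform on $[0,1]^m$ and $U$ is an independent Haar orthogonal matrix. Let $q_F$ be the density on the unit cube of $F(Y)$ modulo $\mathbb Z^m$, where $Y$ has density $\psi/|\psi|$. With $p=h/N$ and $n$ large, we have $p\,q_F(F(y))=\psi(y)$ on the support of $\psi$.

**Lemma 5.** *Given $F$, let $X_1,\dots,X_N$ be i.i.d. with density $1-p+p\,q_F$. This sequence can be coupled with an i.i.d. uniform sequence so that the expected number of differing terms is $o(\log n)$, uniformly in $cn\le N\le n$.*

*Proof.* Draw an extra point $X_0$ from $q_F$. The joint density of $(X_0,\dots,X_N)$ is
$$Z=\mathbb E_F[q_F(x_0)L_F],\qquad L_F=\prod_{i=1}^N\{1-p+p\,q_F(x_i)\}.$$
We first show that $\int|Z-1|\to0$.

Given $F$, the variable $\log L_F(X_1,\dots,X_N)$ has mean $h\mathcal E(\psi)+o(1)$ and variance $O(\log n)$. Choose $\kappa$ with $\tau\mathcal E(\psi)<\kappa<m-1$. Define $\tilde Z$ like $Z$, using $\tilde L_F=L_F1\{L_F\le n^\kappa\}$. Then $\tilde Z\le Z$, and $\int\tilde Z\to1$ by Chebyshev's inequality.

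Let $F,F'$ be independent frames. Put $\sigma=\int q_Fq_{F'}$, and let $\xi$ be the angle between their thin directions. Averaging over the centres gives $\mathbb E[\sigma\mid\xi]=1$. The two supports meet in volume at most $C(v/b^{m-1})^2b^{m-2}/\sin\xi$, so $\sigma\le Cb^{-m}/\sin\xi$. Also
$$\int\tilde L_F\tilde L_{F'}\le\min\{n^\kappa,(1+p^2(\sigma-1))^N\}\le\min\{n^\kappa,e^{h^2\sigma/N}\}.$$

If $\sin\xi\ge(\log n)^{m+3}/n$, then $h^2\sigma/N=O(1/\log n)$. The opposite event has probability at most $n^{-(m-1)+o(1)}$. Therefore
$$\int\tilde Z^2=\mathbb E\Big[\sigma\int\tilde L_F\tilde L_{F'}\Big]\le1+o(1)+n^{\kappa-(m-1)+o(1)}=1+o(1).$$
It follows that $\int|Z-1|\to0$.

The conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ is $1-p+p\,q_i$, where $q_i$ is the conditional density of $X_0$ given the same variables. Taking marginals of $Z$ gives $\mathbb E\int|q_i-1|\le2\int|Z-1|$. Generate the two sequences term by term, using a maximal coupling of $1-p+p\,q_i$ with the uniform density. The expected number of disagreements is at most $Np\int|Z-1|=o(\log n)$. ∎

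### 3.2 Planting Many Clusters

Let $cn\le n'\le n$ and fix $t\in(0,1)$. The *planted sample* of size $n'$ is generated in $\lfloor tn'/h\rfloor$ rounds. If $N_j$ indices are unfilled at the start of round $j$, we draw a fresh $N_j$-frame $F_j$. Each unfilled index then independently receives, with probability $h/N_j$, a point drawn from $q_{F_j}$. We stop early if $N_j<(1-t)n'/2$. At the end, the unfilled indices receive independent uniform points.

**Lemma 6.** *Whp $N_j=n'-jh+O(n^{2/3})$ for all $j$, and there is no early stop. The planted sample can be coupled with an i.i.d. uniform sample so that the expected number of differing terms is $o(n)$.*

*Proof.* Up to the stopping time, $N_j+jh$ is a martingale whose final variance is at most $n$. Kolmogorov's inequality gives the first claim.

Let $\nu_j$ be the law obtained by performing at most $j$ rounds and filling the remaining indices uniformly. Condition on the first $j-1$ rounds and apply Lemma 5. This shows that $\nu_{j-1}$ and $\nu_j$ are at distance $o(\log n)$ in the Wasserstein metric for the Hamming distance. There are $O(n/\log n)$ rounds, so the triangle inequality gives the second claim. ∎

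We apply this lemma to a general density as follows. Take finitely many disjoint cubes $Q$ and constants $c_Q>0$ with $c_Q\le f$ on $Q$. Independently mark each $x_i\in Q$ with probability $c_Q/f(x_i)$. The number of marked points in $Q$ is $n_Q=(c_Q|Q|+o_P(1))n$. Given their indices, they are i.i.d. uniform on $Q$.

After rescaling, Lemma 6 couples these points with a planted sample in $Q$, on an enlarged probability space. The rescaled frames have absolute determinants
$$v_j=\frac{|Q|h}{N_j|\psi|}\asymp\frac{\log n}n. \tag{6}$$
Reduction modulo the lattice affects only points within $O(b)$ of the boundary of $Q$. We call these points, and those at which the coupling fails, *exceptional*. There are $o_P(n)$ of them.

## 4 Redundancy of RNML

Let $S_k$ have the Gamma distribution with shape $k$ and scale one, and write $S=S_{m/2}$. For $a>0$ define
$$\vartheta_a(k,m)=\mathbb E\big[e^{-(a-S_k)/m}1\{S_k\le a\}\big]=\sum_{j\ge0}\Big(1-\frac1m\Big)^j\frac{e^{-a}a^{k+j}}{\Gamma(k+j+1)}, \tag{7}$$
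and put $\vartheta(k,m)=\sup_a\vartheta_a(k,m)$. The series follows by expanding $e^{(1-1/m)(a-s)}$ in the defining integral.

**Theorem 7.** *Assume (1). For every $m\ge2$ and $a>0$,*
$$-\frac m{m-1}\log\Big\{\frac1m+m^{2/m}\vartheta\Big(\frac m2,m\Big)\Big\}\le\rho_m\le\frac{\log(m^2+m)+\mathbb E[a-S\mid S\le a]}{m-1}-\log\Pr(S\le a).$$
*Consequently, as $m\to\infty$,*
$$\rho_m=(1+o(1))\sqrt{\frac{\log m}{2m}}.$$

### 4.1 Proof of the Upper Bound

Take $\psi(y)=m\,e^{a-|y|^2/2}1\{|y|^2\le2a\}$. Put
$$p_a=\Pr(S\le a),\qquad e_a=\frac1{|\psi|}\int\psi\log\psi=\log m+\mathbb E[a-S\mid S\le a].$$
On the support of $\psi$ we have $|\psi|\phi=p_a\psi$ and $\psi\ge m$. The inequality $(1+\psi)\log(1+\psi)\le\psi\log\psi+1+\log(1+\psi)$ therefore gives
$$\mathcal E(\psi)\le e_a-1+\frac{1+\log(1+m)}m. \tag{8}$$

Fix a small $\delta>0$. Since $f$ is almost everywhere continuous, the cubes of Section 3.2 can be chosen with $\sum_Qc_Q|Q|\ge1-\delta$. Plant with $t=1-\delta$. Start from $\mathcal G_0=\{\delta\phi\}$, and for each frame add the Gaussian of weight $h/n$ given by $g_j(F_j(y))=h\phi(y)/(nv_j)$. These Gaussians satisfy the hypotheses of Lemma 4. By (6), on the support of $\psi$,
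$$g_j(F_j(y))=(1+o_P(1))\,c_Q\,\frac{N_j}{n_Q}\,p_a\psi(y).$$

At a non-exceptional point planted in round $j$, we use $\log(f/G)\le\log(f/c_Q)+\log(c_Q/g_j)$. The first terms contribute at most $\delta+o_P(1)$ to $\Lambda_n$, because they are nonnegative and $c_Q\log(f/c_Q)\le f-c_Q$. By Lemma 6 and the law of large numbers, the second terms contribute
$$\sum_Qc_Q|Q|\Big\{-\int_\delta^1\log u\,du-(1-\delta)(\log p_a+e_a)\Big\}+o_P(1).$$

At most $(2\delta+o_P(1))n$ points remain. For these we use $G\ge\delta\phi$, and by the Cauchy–Schwarz inequality they contribute at most $C\sqrt\delta+o_P(1)$. Finally, $W\le1+\delta$ and $M\le n/h$. Lemma 4 gives
$$r_n\le1-e_a-\log p_a+\frac m\tau+C\sqrt\delta+o_P(1).$$
Let $\delta\to0$ and $\tau\uparrow(m-1)/\mathcal E(\psi)$, and apply (8). ∎

If $K\ge n/\log^2n$, the right side of (2) is $(1-o(1))K\log n$. Since $\rho_m$ is finite, for every $f\in\mathcal F_m$ we obtain
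$$\hat K_n\le(\rho_m+o_P(1))\frac n{\log n}. \tag{9}$$

### 4.2 Proof of the Lower Bound

For $\beta,\eta\in(0,1]$ let
$$\Phi(\beta,\eta,W)=\sup\frac1\beta\log\int f\,\max(\eta,G/f)^\beta,$$
where the supremum runs over families of total weight at most $W$, and $G=0$ is also allowed. The next lemma uses a weighted union bound with a fractional power, in the manner of Barron and Cover [17].

**Lemma 8.** *Fix $\beta,\eta\in(0,1]$ and $\varepsilon,C_0>0$. Whp the following holds for every admissible labeling with $K\le C_0n/\log n$ and every set $\mathcal K$ of its clusters. With $W=\sum_{k\in\mathcal K}h_k/n$,*
$$\sum_{k\in\mathcal K}\Gamma_k\le n\Phi(\beta,\eta,W)+n(1-W)\log\frac1\eta+\frac1\beta\sum_{k\in\mathcal K}\log_+\frac1{n\hat v_k^m}+\varepsilon n.$$

*Proof.* The affine group acts transitively on Gaussian distributions and preserves the Fisher metric. The volume element of this metric is proportional to $|\Sigma|^{-m/2-1}d\mu\,d\Sigma$. Choose $\varepsilon'$ so that Gaussians within distance $\varepsilon'$ have Kullback–Leibler divergence at most $\varepsilon/2$, covariances within a factor two, and means within one Mahalanobis unit.

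Let $\mathcal T$ be a maximal $\varepsilon'$-separated set of Gaussians that satisfy the constraints of Definition 1. The balls of radius $\varepsilon'/2$ around its members are disjoint and have equal Fisher volume. Writing $v_\theta=|\Sigma_\theta|^{1/2}$, we get from (3)
$$\sum_{\theta\in\mathcal T}v_\theta^m\le(\log n)^{C'}.$$

To each weighted Gaussian $g=(j/n)\theta$, with $1\le j\le n$ and $\theta\in\mathcal T$, assign
$$\omega(g)=\frac{\min(1,nv_\theta^m)}{2j^2(\log n)^{C'+1}}\le1.$$
Then $\sum_g\omega(g)\le n/\log n$. The sum of $\prod_{g\in\mathcal G}\omega(g)$ over all sets $\mathcal G$ of such Gaussians is thus at most $e^{n/\log n}$.

Put $V=\max(\eta,G/f)$. For a fixed $\mathcal G$, the variable $\prod_iV(x_i)^\beta/(\int fV^\beta)^n$ has mean one. By Markov's inequality, whp every $\mathcal G$ satisfies
$$\beta\sum_i\log V(x_i)\le n\log\int fV^\beta+\sum_{g\in\mathcal G}\log\frac1{\omega(g)}+\frac{2n}{\log n}.$$

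Obtain $\mathcal G$ by rounding each $\hat g_k$, $k\in\mathcal K$, to $\mathcal T$ while keeping its weight. Rounding lowers the log-likelihood of cluster $k$ by exactly $h_k$ times a divergence. Hence
$$\sum_i\log V(x_i)\ge\sum_{k\in\mathcal K}\Gamma_k-\varepsilon n/2+n(1-W)\log\eta.$$
Rounding changes volumes by bounded factors, and duplicates only reduce the sum of $\log(1/\omega)$. Finally, $\sum_k\log h_k\le K\log(n/K)=o(n)$ and $K\log\log n=o(n)$. ∎

Now let $f$ be uniform on $[1,2]^m$ and consider an optimal labeling. By (9), both (4) and Lemma 8 apply. Here $|\hat\mu_k|\ge1$ and $\hat v_k\le1$, so
$$nr_n\ge\sum_k\{m\log(1/\hat v_k)-\Gamma_k\}-o(n),\qquad\Gamma_k=h_k\Big\{\log\frac{h_k}{n\hat v_k}-\frac m2\log(2\pi e)\Big\}. \tag{10}$$

Let $\mathcal K_1$ consist of the clusters with $n\hat v_k<e^{-\sqrt{\log n}}$, and let $W_1$ be their total weight. Since $\Phi(1,1,W_1)\le W_1$, Lemma 8 with $\beta=\eta=1$ gives
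$$\sum_{\mathcal K_1}\Gamma_k\le nW_1+\sum_{\mathcal K_1}m\log(1/\hat v_k)+\varepsilon n.$$
The right side is $O(n)$ by (1) and (9). The left side is at least $nW_1(\sqrt{\log n}-C)$. Thus $W_1=o(1)$, and $\mathcal K_1$ contributes at least $-\varepsilon n-o(n)$ to the sum in (10).

For the other clusters take $\beta=1-1/m$ and $\eta=m^{-2}$. They satisfy
$$\frac1\beta\log_+\frac1{n\hat v_k^m}\le m\log\frac1{\hat v_k}+2\sqrt{\log n}.$$
By Lemma 8 they contribute at least $-n\Phi(\beta,\eta,1)-\varepsilon n-o(n)$. Hence $\rho_m\ge-\Phi(\beta,\eta,1)$.

A Gaussian $g$ of weight $w$ and maximum $\eta e^a$, $a>0$, satisfies $\int_{g>\eta}g^\beta=w\,\eta^{-1/m}\vartheta_a(m/2,m)$. For any family with $W\le1$ we therefore have
$$\int f\max(\eta,G/f)^\beta\le\eta^\beta+\eta^{-1/m}\vartheta(m/2,m).$$
Since $\eta^\beta\le1/m$, the lower bound follows. ∎

### 4.3 Asymptotics in the Dimension

Put $s_m=\sqrt{(m/2)\log m}$, so that $s_m/m=\sqrt{(\log m)/(2m)}$.

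In the upper bound take $a=m/2+s_m$. Chernoff's bound gives $\Pr(S>a)=O(m^{-1/2})$. Also $\mathbb E(a-S)_+\le s_m+\sqrt{m/2}$. Hence $\rho_m\le(1+o(1))s_m/m$.

For the lower bound fix $\varepsilon\in(0,1)$ and put $a_0=m/2+(1-\varepsilon)s_m$. Cramér's moderate deviation theorem, applied to $2S$ as a sum of $m$ squared Gaussians, gives $\Pr(S>a_0)=m^{-(1-\varepsilon)^2/2+o(1)}$. This is of larger order than $s_m/m$. For $a\le a_0$ we have $\vartheta_a(m/2,m)\le1-\Pr(S>a_0)$. For $a>a_0$,
$$\vartheta_a(m/2,m)\le e^{-a_0/m}(1-1/m)^{-m/2}=\exp\{-(1-\varepsilon)s_m/m+O(1/m)\}.$$
Thus $\vartheta(m/2,m)\le1-(1-o(1))s_m/m$. Since $m^{2/m}=1+o(s_m/m)$, the proof of Theorem 7 is complete. ∎

## 5 Number of Clusters Selected by RNML

### 5.1 A General Condition

Write $\vartheta_m^*=\vartheta(m/2+1,m)$. We first show that thin clusters shorten the code wherever a family underestimates $f$ by a factor greater than $1/\vartheta^*_m$.

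**Lemma 9.** *Let $s>1/\vartheta_m^*$. There is $c_0=c_0(m,s)>0$ such that, for every $f\in\mathcal F_m$ and every family $\mathcal G_0$,*
$$r_n\le\Lambda(\mathcal G_0)-c_0P(f>sG_0)+o_P(1).$$

*Proof.* Choose $a$ such that $\theta:=\vartheta_a(m/2+1,m)>1/s$. Put
$$\beta=1-\frac1m,\qquad u(y)=\Big(a-\frac{|y|^2}2\Big)_+,\qquad\psi=e^{\beta u}-1,\qquad D=e^a(2\pi)^{m/2}.$$
Polar coordinates and an integration by parts give $|\psi|=\beta\theta D$. With $\bar u=\int(1+\psi)u/|\psi|$, we also have $\mathcal E(\psi)=\beta\bar u-1$.

By almost everywhere continuity, there are finitely many disjoint cubes with $sG_0\le c_Q\le f$ on $Q$ and $\sum_Qc_Q|Q|\ge P(f>sG_0)/2$. Plant with a small $t$, and for each frame add
$$g_j(F_j(y))=(c_Q/s)\,e^{a-|y|^2/2}.$$
Then $G\ge G_0$ everywhere. On $Q$ we have $\log(G/G_0)\ge\max_ju_j$, where $u_j=u\circ F_j^{-1}$.

We compute the effect of one cube on $n$ times the bound of Lemma 4, in units of $tn_Q$. We omit $o_P(1)$ terms, which absorb the exceptional points because $u$ is bounded. The constants in $O(t)$ depend only on $m$ and $s$.

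*Planted points.* These save at least $\int\psi u/|\psi|$, by the law of large numbers.

*Other marked points.* Condition on the sizes $N_j$ and rescale $Q$ to the unit torus. The frames are independent, and
$$\int\max_ju_j\ge\sum_j\int u_j-a\sum_{j<k}|\operatorname{supp}u_j\cap\operatorname{supp}u_k|.$$
The first sum is at least $(t-o(1))\int u/|\psi|$. The second has mean $O(t^2)$, because the centres are uniform. Changing one frame changes the left side by $O(\log n/n)$, so its variance tends to zero by the Efron–Stein inequality. The $(1-t+o_P(1))n_Q$ unplanted points are uniform and independent of the frames. They therefore save at least $\int u/|\psi|-O(t)$.

*Weights.* By (6), $n$ times the weight of $g_j$ is $nc_QDv_j/s=h(1+O(t))/(\beta s\theta)$. The total cost is $1/(\beta s\theta)+O(t)$.

*Charges.* The term $mM\log n$ costs at most $m/\tau$. By (5), this can be made arbitrarily close to $\mathcal E(\psi)/\beta=\bar u-1/\beta$.

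The net saving can thus be made at least $\beta^{-1}\{1-1/(s\theta)\}-O(t)$, which is positive for small $t$. Summing over the cubes proves the lemma. ∎

**Theorem 10.** *Assume (1) and let $f\in\mathcal F_m$. Suppose that there are $s>1/\vartheta^*_m$, $p_0>0$ and a sequence of families along which $\Lambda(\mathcal G)\to\Delta(f)$ and $P(f>sG)\ge p_0$. Then there are $c,C>0$ such that whp*
$$r_n\le\Delta(f)-c\qquad\text{and}\qquad\frac{cn}{\log n}\le\hat K_n\le\frac{Cn}{\log n}.$$

*Proof.* Lemma 9 gives $r_n\le\Delta(f)-c_0p_0+o_P(1)$, and (9) gives the upper bound on $\hat K_n$. It remains to show that labelings with few clusters cannot reach this value.

Let $\mathcal G$ have weight at most one, and put $V=\max(\eta,G/f)$. Let $\mathcal G'$ be $\mathcal G$ with $\sqrt\eta\,\phi$ added. Then $fV\le G'\max(1,\sqrt\eta f/\phi)$, and hence
$$\int f\log V\le-\Delta(f)+\sqrt\eta+\int f\log_+(\sqrt\eta f/\phi).$$
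The last integral tends to zero with $\eta$, by dominated convergence.

For $\beta\le1/2$, Taylor's formula gives $V^\beta\le1+\beta\log V+C_\eta\beta^2(1+V)$. Also $\int fV\le2$. Given $\varepsilon>0$, we can therefore choose $\eta$ and then $\beta$ so that $\Phi(\beta,\eta,1)\le-\Delta(f)+\varepsilon$.

By (1), $|\log|\hat\mu_k||$ and $|\log\hat v_k|$ are $O(\log n)$. Apply (4), and Lemma 8 to the set of all clusters. Whp every admissible labeling with $K\le\delta n/\log n$ satisfies
$$r(z^n)\ge\Delta(f)-3\varepsilon-C\delta/\beta.$$
For small $\varepsilon$ and then small $\delta$, no such labeling is optimal. ∎

### 5.2 Examples

#### 5.2.1 Uniform Distributions

**Theorem 11.** *Assume (1), let $m\ge2$, and let $f$ be uniform on a cube. Then whp $\hat K_n\asymp n/\log n$. Moreover, with $k=m/2+1$ and $\kappa=k^ke^{-k}/\Gamma(k+1)$,*
$$\Delta(f)=\log(1/\kappa)-1=\tfrac12\log m+O(1).$$

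*Proof.* The value $\Delta(f)$ and the hypothesis of Theorem 10 are affine invariant, so we may take a cube of unit volume. A Gaussian $g$ of weight $w$ and maximum $\kappa e^a$, $a>0$, satisfies
$$\int\log_+(g/\kappa)=\frac w\kappa\cdot\frac{e^{-a}a^k}{\Gamma(k+1)}\le w,$$
with equality at $a=k$. Since $\log G\le\log\kappa+\sum_g\log_+(g/\kappa)$, every family has $\Lambda\ge\log(1/\kappa)-1$.

Fill all but volume $\delta$ of the cube with finitely many disjoint balls. For each ball take the spherical Gaussian that equals $\kappa e^k$ at its centre and $\kappa$ on its boundary. Add $\delta\phi$. The resulting family has $\Lambda\le\log(1/\kappa)-1+O(\delta\log(1/\delta))$, which determines $\Delta(f)$.

The series (7) at $a=k$ shows that $\vartheta_m^*>\kappa$. Choose $s$ with $1/\vartheta_m^*<s<1/\kappa$. For small $\delta$, $G$ coincides on each ball with that ball's Gaussian. So $G<1/s$ on an outer shell that occupies a fixed fraction of each ball, and Theorem 10 applies. ∎

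#### 5.2.2 Gaussian Mixture Models

Let $f=\sum_{j=1}^{K_0}f_j$ with $f_j=\pi_j\mathcal N(\mu_j,\Sigma_j)$, and put $d_j(x)=|\Sigma_j^{-1/2}(x-\mu_j)|$. The *separation* $d$ is the largest number for which the ellipsoids $\{d_j<d\}$ are pairwise disjoint.

**Theorem 12.** *Assume (1), and let $m\ge4$ and $K_0\ge2$. For any positive mixing weights and positive definite covariances there is $d_0$ with the following property. For every choice of means with separation $d\ge d_0$, there are $c,C>0$ such that whp*
$$\frac{cn}{\log n}\le\hat K_n\le\frac{Cn}{\log n}.$$

On the border between two components, $f$ is about twice the larger of them. We show that this factor two exceeds the threshold of Lemma 9, and that no nearly optimal family removes it. Theorem 12 follows from Theorem 10 and the next two lemmas.

**Lemma 13.** *For every $m\ge4$ we have $\vartheta_m^*>1/2$.*

*Proof.* The function $\vartheta(k,m)$ is nondecreasing in $m$. It is nonincreasing in $k$, because increasing $k$ adds an independent variable to $S_k$. The first eight terms of (7) give the following lower bounds.

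| Dimensions covered | $(k,m,a)$ used in (7) | Lower bound |
|---|---|---|
| 4 | $(3,4,4)$ | 0.502 |
| 5, 6 | $(4,5,6)$ | 0.516 |
| 7 to 12 | $(7,7,10)$ | 0.509 |
| 13 to 16 | $(9,13,12)$ | 0.584 |

For $m\ge17$ we use $e^y1\{y\le0\}\ge e^{-1/2}(-5y-6y^2)$. This holds because the right side is concave, tangent to $e^y$ at $-1/2$, and negative for $y>0$. Take $k=m/2+1$, $a=k+5m/12$ and $y=(S_k-a)/m$. Then $y$ has mean $-5/12$ and variance $k/m^2<1/30$. Hence $\vartheta_m^*\ge e^{-1/2}(25/24-1/5)>0.51$. ∎

**Lemma 14.** *Fix $s<2$, $K_0\ge2$, the weights and the covariances. If $d$ is large enough, every family with $\Lambda(\mathcal G)\le\Delta(f)+e^{-2d^2}$ satisfies $P(f>sG)\ge e^{-d^2}$.*

*Proof.* In this proof, asymptotic notation refers to $d\to\infty$, uniformly in the means and in $\mathcal G$.

*Step 1: $\mathcal G$ contains an accurate copy of each component.* Put $f_*=\max_jf_j$, and let $\chi$ be the norm of a standard Gaussian vector. At every point at least one of any two distances $d_i,d_j$ is at least $d$, so
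$$\Delta(f)\le\int f\log(f/f_*)\le K_0\sum_{i<j}\int\min(f_i,f_j)\le C\Pr(\chi\ge d).$$

Partition $\mathbb R^m$ into sets $A_g$, $g\in\mathcal G$, with $G=g$ on $A_g$. The inequality $y\log y-y+1\ge(\sqrt y-1)^2$ gives
$$\Lambda(\mathcal G)\ge\sum_gH_g,\qquad H_g=\int(\sqrt f\,1_{A_g}-\sqrt g)^2.$$

Let $B_j=\{d_j\le d/2\}$, $B=\bigcup_jB_j$ and $\varepsilon=e^{-d^2/40}$. On $B_j$ we have $f/f_j=1+O(e^{-3d^2/8})$. Fix $j$. For large $d$,
$$\sum_g\{H_g+P(A_g\setminus B)\}\le2e^{-d^2/9}<\varepsilon^4P(B_j).$$
So some $g\in\mathcal G$, of weight $w$ say, satisfies
$$H_g+P(A_g\setminus B)<\varepsilon^4P(A_g\cap B_j). \tag{11}$$

The triangle inequality in $L^2$ gives $P(A_g)\le2w$. The integrals of $g$ over $A_g^c$, over $A_g\setminus B$ and over $A_g\cap\{|\log(g/f)|>\varepsilon\}$ are at most $H_g$, $2H_g+2P(A_g\setminus B)$ and $CH_g/\varepsilon^2$, respectively. Their sum is $O(\varepsilon^2)w$. Hence, for some $i$, the inequality $|\log(g/f_i)|\le2\varepsilon$ holds with probability at least $1/(2K_0)$ under $g/w$.

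In coordinates $y$ that make $g/w$ standard Gaussian, $\log(g/f_i)$ is a polynomial of degree at most two. For such polynomials $q$ with coefficient vector of norm one, $\Pr(|q|\le t)\to0$ uniformly as $t\to0$, by compactness. So all coefficients of $\log(g/f_i)=\text{const}+(d_i^2-|y|^2)/2$ are $O(\varepsilon)$. In particular $|y|^2\le C(1+d_i^2)$, and
$$|\log(g/f_i)|\le C\varepsilon(1+d_i^2)\quad\text{on }\mathbb R^m. \tag{12}$$

If $i\ne j$, then (12) gives $g\le f/4$ on $B_j$. This implies $H_g\ge P(A_g\cap B_j)/4$, contrary to (11). Thus $i=j$. Call this member $g_j$, and put $\mathcal G_0=\{g_1,\dots,g_{K_0}\}$.

*Step 2: the other members rarely exceed $G_0$.* There is $\zeta\in(0,1/2]$, depending only on the covariances, such that no point has $d_j\le(1+2\zeta)d$ for three indices $j$. Otherwise, rescaling by $1/d$ and passing to a limit would give three ellipsoids with disjoint interiors and a common point. This is impossible, since each ellipsoid asymptotically fills at least half of a small ball around that point.

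Let $\Omega=\{\min_jd_j\le(1+\zeta)d\}$. On $\Omega$, an index with $d_j>(1+2\zeta)d$ has $f_j,g_j=o(f_*)$ by (12). At most two indices remain, and they have $g_j=(1+o(1))f_j$. Therefore
$$G_0=(1+o(1))f_*\quad\text{and}\quad f\le\tfrac52G_0\qquad\text{on }\Omega. \tag{13}$$

Let $E=\{G>G_0\}$. The members outside $\mathcal G_0$ have total weight at least $\int_EG$. Since $\Lambda(\mathcal G_0)\ge\Delta(f)$,
$$e^{-2d^2}\ge\Lambda(\mathcal G)-\Lambda(\mathcal G_0)\ge\int_E\{G-f\log(G/G_0)\}.$$
On $E\cap\Omega$, (13) and $\log y\le y/e$ show that the integrand is at least $(1-\frac5{2e})G\ge cf$. Elsewhere it is at least $-f\log(f/G_0)\ge-Cf(1+\min_jd_j^2)$, by (12). Hence, for large $d$,
$$P(E\cap\Omega)\le Ce^{-2d^2}+C\,\mathbb E\big[(1+\chi^2)1\{\chi>(1+\zeta)d\}\big]\le e^{-(1+2\zeta)d^2/2}. \tag{14}$$

*Step 3: the border has larger probability.* Two of the ellipsoids $\{d_j\le d\}$ touch, say the first two. At the point of contact, the gradients of $d_1^2$ and $d_2^2$ have opposite directions and norms of order $d$. There $\log(f_1/f_2)$ is $O(1)$, has gradient of order $d$, and has bounded Hessian. It therefore vanishes at some $x_0$ within $O(1/d)$ of the contact point.

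On the ball of radius $d^{-2}$ around $x_0$ we have $f_1/f_2=1+o(1)$ and $d_1^2,d_2^2=d^2+O(1)$. This ball lies in $\Omega$, and on it $f=(2+o(1))G_0>sG_0$. Its probability is at least $cd^{-2m}e^{-d^2/2}$. By (14), the part outside $E$ has probability at least $e^{-d^2}$, and there $G=G_0$. ∎

## 6 Conclusion

We have analyzed the exact minimum of the RNML code-length under the cut-offs (1). Over the class $\mathcal F_m$, its worst-case limiting redundancy is asymptotic to $\sqrt{(\log m)/(2m)}$ as $m\to\infty$. In high dimension it is thus nearly optimal as a code for each density in the class. The thin clusters that achieve this also make it select order $n/\log n$ clusters for sufficiently separated GMMs with at least two components when $m\ge4$.

These results do not contradict the experiments of [1], which use moderate sample sizes and labelings produced by the EM algorithm. Our lower constant in Theorem 12 is exponentially small in $d^2$, and our constructions do not apply if a fixed positive eigenvalue cut-off is enforced. We have not determined $\rho_m$ exactly for fixed $m$, nor whether Theorem 12 extends to $m=2,3$.
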